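# A Rounding Proof of the Convex Hull Theorem for Nested Knapsack Systems with Small Right Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Nested Knapsack Systems, i.e., chains of mixed 0-1 covering constraints with non negative coefficients and increasing right hand sides, where each constraint adds new variables to the previous one. Felici, Gentile, and Rinaldi proved that their Nested Knapsack Inequalities, together with the bounds on the variables, describe the convex hull whenever each item can cover all the demand from its own period onwards. We give a short proof of this theorem under the same hypothesis. A single rounding step preserves every constraint that is tight at a vertex, so the vertex coincides with its rounded copy. We also prove their facet theorem, which does not need the hypothesis on the item sizes, without lifting.

*Key words:* Mixed Integer Programming, Nested Knapsack Inequalities, Integer Polyhedra, Lot Sizing.

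## 1. Introduction

Planning models with several periods usually require that the quantity supplied up to each period covers the demand accumulated so far. When supply consists of indivisible loads and of continuous purchases, these requirements form a chain of mixed 0-1 knapsack constraints, called a *Nested Knapsack System*.

In [3] Felici, Gentile, and Rinaldi derive such systems from a ship scheduling model, introduce the *Nested Knapsack Inequalities*, and prove two polyhedral results:

- the inequality associated with the last period induces a facet [3, Theorem 4.1];
- if each load can cover all the demand from its own period onwards, the inequalities and the bounds on the variables define a polyhedron whose vertices are integer in the 0-1 variables [3, Theorem 4.2].

The first result is obtained there by sequential lifting. The second, which is our main subject, has a much longer primal-dual proof. The objective function is normalized, a dual solution is built by a backward recursion with two nested minima, and its feasibility is established by an induction and two further computations.

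We know of no other published proof of the second result, but similar structures have been studied in lot sizing. In [5] the related dynamic knapsack sets are analysed, and in [4] convex hulls of nested fixed-charge models are represented in a higher dimensional space. The closest inequalities are those of [7], where the $(l,S)$ inequalities of [1] are specialized to Wagner-Whitin costs and shown to define an integer polyhedron. In that model all the inequalities starting in a given period share one stock variable, whereas here the continuous part grows from one inequality to the next. In [6] the integrality of the Wagner-Whitin polyhedron is proved again by characterizing its bounded faces of maximal dimension. In [2] the geometric method of [10], which represents each fractional point as a convex combination of feasible points, is extended and applied to uncapacitated lot sizing.

In this paper we prove the second result of [3] by rounding. Given a vertex, we round up the first positive 0-1 variable and round down the others, together with the partial sums of the continuous variables. Subtracting two consecutive inequalities shows that all tight constraints stay tight, and this ends the proof. The argument needs no objective function, dual solution, induction, extended formulation, or convex decomposition. Even the feasibility of the rounded point does not have to be checked.

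The two theorems are due to [3]. Proving integrality from the tight constraints of a vertex is a standard approach (see, e.g., [8]), and the form (4) in which we write the inequalities is borrowed from lot sizing [7, 8]. Our contribution is the rounding rule and the resulting proof.

In Section 2 we define the inequalities and prove validity and the facet property. In Section 3 we prove the main theorem, using only the definitions of Section 2, and deduce the description of the convex hull.

## 2. Nested Knapsack Systems and Valid Inequalities

In this section we fix the notation and give a direct proof of the first result of [3]. The data are:

- pairwise disjoint finite sets of items $V_1,\dots,V_n$, with $W_k=V_1\cup\dots\cup V_k$ and $W_0=\emptyset$;
- a real knapsack coefficient $a_j\ge 0$ for each $j\in W_n$;
- real numbers $0=b_0<b_1<\dots<b_n$, with differences $d_k=b_k-b_{k-1}>0$.

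For a point $(x,s)\in\mathbb{R}^{W_n}\times\mathbb{R}^n$ we write
$$X_k=\sum_{j\in W_k}x_j,\qquad S_k=s_1+\dots+s_k,\qquad X_0=S_0=0.$$

**Definition 2.1.** *The* Nested Knapsack System *is*
$$\sum_{j\in W_k}a_jx_j+S_k\ge b_k\qquad\text{for } k=1,\dots,n, \tag{1}$$
*with $x\in\{0,1\}^{W_n}$ and $s\in\mathbb{R}^n_+$. We denote its solution set by $K$. The* Nested Knapsack Inequalities *are*
$$\sum_{j\in W_k}\pi^k_jx_j+S_k\ge b_k\qquad\text{for } k=1,\dots,n, \tag{2}$$
*where $\pi_j^k=\min\{a_j,\ b_k-b_{h-1}\}$ for $j\in V_h$ and $h\le k$.*

**Theorem 2.1** ([3, Theorem 4.1]). *Inequalities (2) are valid for $K$, and the one with $k=n$ induces a facet of $\operatorname{conv}(K)$.*

*Proof:* Fix $k$ and $(x,s)\in K$. If $\pi^k_j=a_j$ for all $j\in W_k$ with $x_j=1$, then (2) follows from (1). Otherwise, let $h\le k$ be the first index such that some $j\in V_h$ has $x_j=1$ and $\pi_j^k<a_j$. This item contributes $b_k-b_{h-1}$ to (2). By the choice of $h$, the items of $W_{h-1}$ and $S_{h-1}$ contribute $\sum_{i\in W_{h-1}}a_ix_i+S_{h-1}\ge b_{h-1}$. The other terms are non negative, so (2) holds.

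For the facet property, denote unit vectors by $e$ and consider the points
$$p^h=\big(0,\ b_{h-1}e_1+(b_n-b_{h-1})e_h\big)\quad (h=1,\dots,n),$$
$$q^j=\big(e_j,\ (b_n-\pi^n_j)e_1\big)\quad (j\in W_n).$$
At $p^h$, and at $q^j$ with $j\in V_h$, the left hand side of (1) is at least $b_{h-1}$ for $k<h$ and at least $b_n$ for $k\ge h$. Hence these $n+|W_n|$ points belong to $K$. They satisfy inequality $n$ of (2) with equality. They are affinely independent, because $p^h-p^1$ is a nonzero multiple of $(0,e_h-e_1)$ for $h\ge2$, and $q^j$ is the only one of them with $x_j\neq0$. Finally, the inequality is strict at $p^1+(0,e_1)\in K$, so it induces a facet. □

**Example 2.1.** Let $n=3$, $V_h=\{h\}$, $(b_1,b_2,b_3)=(2,5,9)$, and $a_1=a_2=a_3=10$. Inequalities (2) are
$$
\begin{array}{lll}
2x_1&+\,s_1&\ge2\\
5x_1+3x_2&+\,s_1+s_2&\ge5\\
9x_1+7x_2+4x_3&+\,s_1+s_2+s_3&\ge9.
\end{array}
$$
□

## 3. The Convex Hull for Small Right Hand Sides

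Let $P$ be the polyhedron defined by (2) and by the bounds $0\le x\le 1$ and $s\ge0$. In this section we make the hypothesis of [3, Theorem 4.2]:
$$\pi^k_j=b_k-b_{h-1}\qquad\text{for all } j\in V_h,\ 1\le h\le k\le n. \tag{3}$$
Equivalently, $a_j\ge b_n-b_{h-1}$ for all $h$ and all $j\in V_h$.

We use one elementary fact [9, Chapter 8]: a vertex of a polyhedron is the only point of the whole space that satisfies with equality all the constraints tight at that vertex. Indeed, if there were a second such point, a short segment centred at the vertex, on the line through the two points, would lie in the polyhedron.

**Theorem 3.1.** *If (3) holds, then $P$ is an integer polyhedron, i.e., $x$ is binary at every vertex $(x,s)$ of $P$. Moreover, at a vertex each $S_k$ belongs to $\{b_0,\dots,b_n\}$, so $s$ is also integer when $b$ is integer.*

*Proof:* Since $b_k-b_{h-1}=d_h+\dots+d_k$, inequality $k$ of (2) can be written as
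$$S_k\ \ge\ \sum_{m=1}^k d_m(1-X_m). \tag{4}$$
We call it *row* $k$. Row $0$ is the trivial inequality $0\ge0$.

Let $(x,s)$ be a vertex of $P$. Let $h$ be the first index with $X_h>0$, and choose $j\in V_h$ with $x_j>0$. If $x=0$, set $h=n+1$ and choose no $j$. We round as follows:

- $x_j$ is rounded up to $\bar x_j=1$, and every other $x_i$ is rounded down to $\bar x_i=\lfloor x_i\rfloor$;
- each $S_k$ is rounded down to the largest $\bar S_k\in\{b_0,\dots,b_{h-1}\}$ not exceeding it, and $\bar s_k=\bar S_k-\bar S_{k-1}$.

We show that every constraint tight at $(x,s)$ is tight at $(\bar x,\bar s)$.

a) *A tight bound.* If $x_i\in\{0,1\}$, then $\bar x_i=x_i$. If $s_k=0$, then $S_k$ and $S_{k-1}$ are rounded to the same value, so $\bar s_k=0$.

b) *A tight row $k<h$.* Both $x$ and $\bar x$ vanish on $W_k$, so the right hand side of (4) is $b_k$ at both points. Thus $S_k=b_k$, and the rounding leaves this value unchanged.

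c) *A tight row $k\ge h$.* Subtracting row $k-1$ from the equality in row $k$ gives
$$0\le s_k\le d_k(1-X_k),$$
so $X_k\le1$. As $x_j>0$, every other $x_i$ with $i\in W_k$ is less than $1$ and is rounded to $0$. Hence $\bar X_m=0$ for $m<h$ and $\bar X_m=1$ for $h\le m\le k$, and the right hand side of (4) becomes $d_1+\dots+d_{h-1}=b_{h-1}$. The left hand side also becomes $b_{h-1}$, because $S_k\ge S_{h-1}\ge b_{h-1}$ by row $h-1$.

Since $(x,s)$ is a vertex, $(x,s)=(\bar x,\bar s)$, which proves both statements. □

The polyhedron $P$ is nonempty and lies in the non negative orthant. It is therefore the sum of the convex hull of its vertices and of its recession cone [9, Chapter 8], which is $C=\{0\}\times\mathbb{R}^n_+$. In particular, every linear function bounded below on $P$ has a minimizer with binary $x$, which is the form of the theorem established in [3]. The description of the convex hull follows as well.

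**Corollary 3.2.** *If (3) holds, then $P=\operatorname{conv}(K)$.*

*Proof:* The validity of (2) gives $\operatorname{conv}(K)\subseteq P$. Conversely, each vertex of $P$ has binary $x$ and satisfies (1), since $a_j\ge\pi_j^k$. It thus belongs to $K$. As $K+C=K$, we obtain $P\subseteq\operatorname{conv}(K)+C=\operatorname{conv}(K)$. □

The following example shows how the rounding certifies that a fractional point is not a vertex.

**Example 3.1.** The data of Example 2.1 satisfy (3). Consider the point of $P$ given by
$$x=\left(0,\tfrac12,\tfrac14\right),\qquad s=\left(\tfrac72,0,1\right).$$
Its tight constraints are $x_1\ge0$, $s_2\ge0$, and rows 2 and 3. Here $h=j=2$, so the partial sums $\left(\tfrac72,\tfrac72,\tfrac92\right)$ are rounded down in $\{0,2\}$ and all become $2$. We obtain $\bar x=(0,1,0)$ and $\bar s=(2,0,0)$. The same four constraints are tight at this second point, so $(x,s)$ is not a vertex. □
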